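\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cost}{\mathrm{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Target Update Frequencies in Q-Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The target update frequency (TUF) is the number of steps for which Q-learning keeps its bootstrap target frozen. Weissmann, Aach, Wille, Kassing and D\"oring showed that a geometrically increasing TUF removes a logarithmic factor from the sample complexity bound for a constant TUF. We give a short, self-contained proof of their theorem. Earlier proofs treat each inner loop as an approximate Bellman update, and must then control a noise variance that depends on the current iterate. We instead subtract from the error a running average of the noise at the optimal action-value function. What remains stays in a small cube by convexity, and the running average is bounded by one telescoping sum. The argument recovers the original schedules and their quasi-optimality under the original assumptions: history-dependent exploration, rewards of bounded variance and arbitrary initialization.
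\end{abstract}

\section{Introduction}\label{sec:intro}
Q-learning \cite{WD} estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) from sampled transitions. Since deep Q-networks \cite{DQN}, it has been common to take the bootstrap value from a frozen copy $Q^-$ of the estimate. For a table, the update reads
\[
Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma\max_{a'}Q^-(s',a')\big).
\]
The number of steps between two refreshments of $Q^-$ is called the target update frequency (TUF), and these steps form a cycle.

The finite-time analyses in \cite{LH,LXY,WAWKD} measure how close a cycle comes to the Bellman image $T^*Q^-$. The noise in that problem depends on $Q^-$. The error under study therefore enters its own variance bound, and this feedback has to be controlled.

\medskip
\emph{Can the sample complexity be obtained without estimating the distance to $T^*Q^-$ at all?}
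\medskip

It can. Suppose that a cycle starts with error $E=\|Q^--Q^*\|_\infty$. Every sampled target equals $Q^*(s,a)$ plus two terms.

\noindent(i) The first term comes from using $Q^-$ in place of $Q^*$. It lies in $[-\gamma E,\gamma E]$ on every sample path, and so does every average of such terms.

\noindent(ii) The second term is centered noise whose law, given $(s,a)$, does not depend on the iterates. Averaging makes it small.

\medskip
These two observations lead to the main theorem of Weissmann, Aach, Wille, Kassing and D\"oring.

\begin{theorem}[{\cite[Theorem 1.1]{WAWKD}}]\label{thm:main}
Let $\gamma\in(0,1)$ and let the rewards lie in $[-1,1]$. Assume that at every step, given the past, each state-action pair is sampled with probability at least $\xi>0$. From any initial table and for all sufficiently small $\varepsilon>0$, Q-learning with frozen targets attains $\E[\|Q-Q^*\|_\infty]<\varepsilon$
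\begin{enumerate}
\item with a constant TUF, using
\[
\mathcal O\Big(\frac{\log((1-\gamma)^{-1}\varepsilon^{-1})}{\xi^2(1-\gamma)^4\varepsilon^2\log(2(1+\gamma)^{-1})}\Big)\quad\text{samples;}
\]
\item with a TUF proportional to $\gamma^{-2n/3}$ in cycle $n$, using
\[
\mathcal O\Big(\frac1{\xi^2(1-\gamma)^5\varepsilon^2}\Big)\quad\text{samples.}
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The detailed form of this result, \cite[Theorems 5.1 and 5.3]{WAWKD}, gives explicit schedules for rewards of bounded variance and shows that they are quasi-optimal. We prove this form as well.

Section~\ref{sec:related} credits the ideas that we use, and Section~\ref{sec:prelim} defines the algorithm. Section~\ref{sec:analysis} bounds the error after one cycle. Section~\ref{sec:design} chooses the schedules and deduces Theorem~\ref{thm:main}, and Section~\ref{sec:concl} compares the proof with the original one. Two brief appendices contain the remaining computations.

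\section{Related work}\label{sec:related}
Lee and He \cite{LH} analyzed tabular Q-learning with a constant TUF. Under uniform independent sampling their bound is cubic in the number of state-action pairs. Li, Xu and Yu \cite{LXY} made it quadratic by sharpening the variance estimate. The closest work is \cite{WAWKD}, which allows history-dependent sampling and optimizes over variable TUFs. All three papers compare the inner loop with $T^*Q^-$. The first two control the resulting variance through an a priori bound on the iterates, while the third absorbs it into the contraction factor. We take the step sizes, the schedules and the design problem from \cite{WAWKD}.

Subtracting an averaged noise process is a classical device in convergence proofs for Q-learning \cite{JJS,Tsi}. Szepesv\'ari and Littman \cite{SL} compare the iteration with one whose target is held at the fixed point. Our decomposition is closest to that of Wainwright \cite{Wai}, who treats synchronous Q-learning without frozen targets. He evaluates the noise at $Q^*$, averages it starting from zero, and bounds the remainder by two further scalar recursions. We restart the average in every cycle at $1-\gamma$ times the current error. With a frozen target, the remainder is then bounded by convexity alone. Weighting a stochastic gradient recursion so that it telescopes is also a known technique; see Lacoste-Julien, Schmidt and Bach \cite{LSB}.

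The geometric allocation of work and the notion of quasi-optimality are due to Weissmann, Wilson and Zech \cite{WWZ}, who build on multilevel Monte Carlo \cite{Giles}. Their allocation theorem is an ingredient of the proof in \cite{WAWKD}. Here a standard application of H\"older's inequality takes its place.

\section{Preliminaries: the model and the algorithm}\label{sec:prelim}
\paragraph{Basics:}
Consider a finite MDP with discount factor $\gamma\in[0,1)$ and $d=|\mathcal S||\mathcal A|$ state-action pairs $x=(s,a)$. Sampling $x$ returns an integrable reward and a next state, $(r,s')\sim p(\cdot\mid x)$. The optimal action-value function satisfies the Bellman equation \cite{Put}
\begin{equation}\label{eq:bellman}
Q^*(x)=\E\big[r+\gamma\max_{a'}Q^*(s',a')\,\big|\,x\big].
\end{equation}
This is the only property of $Q^*$ that we use.

\paragraph{Cycles:}
Fix an initial table $Q_0$, step sizes $\alpha_k\in(0,1]$ and deterministic TUFs $K_n\ge1$. Cycle $n$ starts from $Q_n^{(0)}=Q_n$ and performs the steps $k=0,\dots,K_n-1$. Let $\mathcal F_{n,k}$ denote the entire history before step $k$. In this step a pair $x_{n,k}$ is drawn from an $\mathcal F_{n,k}$-measurable distribution $\pi_{n,k}$. Given $\mathcal F_{n,k}$ and $x_{n,k}$, the observation $(r_{n,k},s'_{n,k})$ has law $p(\cdot\mid x_{n,k})$. Only the entry $x=x_{n,k}$ changes:
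\begin{equation}\label{eq:update}
Q_n^{(k+1)}(x)=(1-\alpha_k)Q_n^{(k)}(x)+\alpha_k\big(r_{n,k}+\gamma\max_{a'}Q_n(s'_{n,k},a')\big).
\end{equation}
The cycle ends by setting $Q_{n+1}=Q_n^{(K_n)}$. We write
\[
E_n:=\|Q_n-Q^*\|_\infty,\qquad e_n:=\E[E_n].
\]

\section{Convergence analysis}\label{sec:analysis}
\subsection{Outer loop: an invariant cube}
Define the noise at the fixed point by
\[
w_{n,k}:=r_{n,k}+\gamma\max_{a'}Q^*(s'_{n,k},a')-Q^*(x_{n,k}).
\]
For the analysis we average this noise in an auxiliary table, using the same samples as the algorithm. Again only the entry $x=x_{n,k}$ changes in step $k$:
\begin{equation}\label{eq:Z}
Z_n^{(0)}:=(1-\gamma)(Q_n-Q^*),\qquad
Z_n^{(k+1)}(x):=(1-\alpha_k)Z_n^{(k)}(x)+\alpha_kw_{n,k}.
\end{equation}

\begin{proposition}[Pathwise contraction]\label{prop:outer}
On every sample path, $E_{n+1}\le\gamma E_n+\|Z_n^{(K_n)}\|_\infty$.
\end{proposition}
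\begin{proof}
Let $B^{(k)}:=Q_n^{(k)}-Q^*-Z_n^{(k)}$ and $I:=[-\gamma E_n,\gamma E_n]$. All entries of $B^{(0)}=\gamma(Q_n-Q^*)$ lie in $I$. By \eqref{eq:update} and \eqref{eq:Z}, the entry that changes in step $k$ becomes
\[
B^{(k+1)}(x)=(1-\alpha_k)B^{(k)}(x)+\alpha_k\,
\underbrace{\gamma\big(\max_{a'}Q_n(s'_{n,k},a')-\max_{a'}Q^*(s'_{n,k},a')\big)}_{\in I}.
\]
Since $I$ is convex, all entries stay in $I$. Taking $k=K_n$ proves the claim.
\end{proof}

\subsection{Inner loop: averaging the noise}
The hypotheses are those of \cite[Assumption 4.3]{WAWKD}.

\begin{assumption}\label{ass}
There are $\xi,\sigma>0$ such that $\pi_{n,k}(x)\ge\xi$ and $\Var(r\mid x)\le\sigma^2$ for all $n$, $k$ and $x$.
\end{assumption}

By \eqref{eq:bellman}, the noise $w_{n,k}$ is centered given $\mathcal F_{n,k}$ and $x_{n,k}$. Its conditional variance is at most
\begin{equation}\label{eq:sigma}
\sigma_*^2:=\max_x\Var\big(r+\gamma\max_{a'}Q^*(s',a')\,\big|\,x\big)\le(\sigma+\gamma\|Q^*\|_\infty)^2,
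\end{equation}
which depends on the MDP only.

\begin{theorem}[Averaged noise]\label{thm:inner}
Let Assumption~\ref{ass} hold, and put $\tau:=2/\xi$ and $\alpha_k:=\tau/(k+\tau)$. Then
\[
\E\big[\|Z_n^{(K_n)}\|_2^2\,\big|\,\mathcal F_{n,0}\big]\le\frac{\tau^2\|Z_n^{(0)}\|_2^2}{K_n^2}+\frac{\tau^2\sigma_*^2}{K_n}.
\]
\end{theorem}

The proof is a telescoping sum and is given in Appendix~\ref{app:inner}. We keep this assumption and these step sizes from now on. Note that $\|Z_n^{(0)}\|_2\le(1-\gamma)\sqrt d\,E_n$. Using $\|\cdot\|_\infty\le\|\cdot\|_2$, Jensen's inequality and $\sqrt{u+v}\le\sqrt u+\sqrt v$, we obtain from Proposition~\ref{prop:outer} and Theorem~\ref{thm:inner} that
\begin{equation}\label{eq:cycle}
e_{n+1}\le\Big(\gamma+(1-\gamma)\frac{\tau\sqrt d}{K_n}\Big)e_n+\frac{\tau\sigma_*}{\sqrt{K_n}}.
\end{equation}

\subsection{Almost sure convergence}
Inequality \eqref{eq:cycle} also yields \cite[Corollary 4.6]{WAWKD}; see Appendix~\ref{app:inner}. This is not needed for Theorem~\ref{thm:main}.

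\begin{corollary}\label{cor:as}
If $\sum_nK_n^{-1/2}<\infty$, then $Q_n\to Q^*$ almost surely.
\end{corollary}

\section{Optimal TUF design}\label{sec:design}
A schedule is a finite sequence $K=(K_0,\dots,K_{N-1})$ of positive reals, and $\cost(K):=\sum_jK_j$. The algorithm uses the integers $\lceil K_j\rceil$. This preserves \eqref{eq:cycle} and takes at most $N$ additional samples. In this section $e_0$ may be replaced by any upper bound on the initial error, so we assume $e_0>0$.

Fix $\mu\in(\gamma,1)$ and a constant $c>0$ with $c\ge\tau\sigma_*$. If every $K_j$ is at least
\[
K_{\min}:=\frac{(1-\gamma)\tau\sqrt d}{\mu-\gamma},
\]
then \eqref{eq:cycle} gives $e_{j+1}\le\mu e_j+c/\sqrt{K_j}$, and hence
\begin{equation}\label{eq:U}
e_N\le U(K):=\mu^Ne_0+c\sum_{j=0}^{N-1}\frac{\mu^{N-1-j}}{\sqrt{K_j}}.
\end{equation}
As in \cite[Definition C.1]{WAWKD}, optimality refers to the bound $U$. A family of schedules with $U(K(\varepsilon))\le\varepsilon$ is \emph{quasi-optimal} in a class of schedules if, as $\varepsilon\to0$, its cost is within a constant factor of the infimal cost of a schedule in that class with $U\le\varepsilon$.

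We treat constant and increasing TUFs together. Write $G_N(z):=1+z+\dots+z^{N-1}$. For $q\in(\mu^2,1]$ and $0<\varepsilon<2e_0$, set
\begin{equation}\label{eq:schedule}
N=N(\varepsilon):=\Big\lceil\frac{\log(2e_0/\varepsilon)}{\log(1/\mu)}\Big\rceil,\qquad
K_j(\varepsilon):=\frac{4c^2}{\varepsilon^2}\,G_N\Big(\frac\mu{\sqrt q}\Big)^2q^{N-1-j},\quad 0\le j<N.
\end{equation}
The cost of this schedule is
\begin{equation}\label{eq:cost}
C_q(\varepsilon):=\frac{4c^2}{\varepsilon^2}\,G_N\Big(\frac\mu{\sqrt q}\Big)^2G_N(q).
\end{equation}

\begin{theorem}[Fixed and increasing TUF]\label{thm:design}
Under Assumption~\ref{ass}, the schedule \eqref{eq:schedule} has the following properties.
\begin{enumerate}
\item[(a)] For all sufficiently small $\varepsilon$, we have $e_N\le U(K(\varepsilon))\le\varepsilon$.
\item[(b)] For $q=1$ it is quasi-optimal among constant schedules, and for $q=\mu^{2/3}$ it is quasi-optimal among all schedules. In both cases, every competitor with $U\le\varepsilon<e_0$ costs at least $C_q(2\varepsilon)$, and $C_q(\varepsilon)/C_q(2\varepsilon)\to4$ as $\varepsilon\to0$.
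\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:design}. Theorem~\ref{thm:main} now follows by substitution. Let the rewards lie in $[-1,1]$ and put $H:=(1-\gamma)^{-1}$. Then \eqref{eq:bellman} gives $\|Q^*\|_\infty\le H$, and \eqref{eq:sigma} with $\sigma=1$ gives $\sigma_*\le1+\gamma H=H$. We may therefore take $c=2H/\xi$.

\paragraph{Fixed TUF.}
Take $\mu=(1+\gamma)/2$ and $q=1$. Since $G_N(\mu)\le2H$ and $G_N(1)=N$,
\begin{equation}\label{eq:fixedcost}
C_1(\varepsilon)\le\frac{64H^4}{\xi^2\varepsilon^2}\Big\lceil\frac{\log(2e_0/\varepsilon)}{\log(2/(1+\gamma))}\Big\rceil.
\end{equation}
As $\varepsilon\to0$, the last factor is asymptotic to $\log(H/\varepsilon)/\log(2/(1+\gamma))$. This is the first bound of Theorem~\ref{thm:main}.

\paragraph{Increasing TUF.}
For $z\in(0,1)$ and $\theta\in(0,1]$, concavity gives $1-z^\theta\ge\theta(1-z)$, so $G_N(z^\theta)\le1/(\theta(1-z))$. For $\gamma>0$, take $\mu=q=\gamma^{2/3}$. Then $K_j$ is proportional to $\gamma^{-2j/3}$, and
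\[
C_q(\varepsilon)=\frac{16H^2}{\xi^2\varepsilon^2}\,G_N(\gamma^{1/3})^2\,G_N(\gamma^{2/3})\le\frac{216H^5}{\xi^2\varepsilon^2}.
\]
This is the second bound. The quasi-optimal choice $q=\mu^{2/3}$ with $\mu=(1+\gamma)/2$ has the same order:
\begin{equation}\label{eq:growingcost}
C_q(\varepsilon)=\frac{16H^2}{\xi^2\varepsilon^2}\,G_N(\mu^{2/3})^3\le\frac{432H^5}{\xi^2\varepsilon^2}.
\end{equation}
Rounding adds at most $N=o(\varepsilon^{-2})$ samples, and using $\varepsilon/2$ in place of $\varepsilon$ makes the error inequality strict. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}[The original schedules]
Theorems 5.1 and 5.3 of \cite{WAWKD} are stated with the constant
\[
c_2=\Big(\frac8{\xi^2}+\frac4\xi\Big)\big(\sigma^2+2\gamma^2\|Q^*\|_\infty^2\big).
\]
By \eqref{eq:sigma}, $\tau^2\sigma_*^2\le8\xi^{-2}(\sigma^2+\gamma^2\|Q^*\|_\infty^2)\le c_2$, so $c=\sqrt{c_2}$ is allowed. With this $c$ and $\mu=(1+\gamma)/2$, the function $U$ is the error bound of that paper, and \eqref{eq:schedule} with $q=1$ and $q=\mu^{2/3}$ gives exactly its two schedules. For rewards in $[-1,1]$ and $\sigma=1$ we have $c_2\le24H^2/\xi^2$, so \eqref{eq:fixedcost} and \eqref{eq:growingcost} hold for them with an additional factor $6$. Both theorems thus follow in full.
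\end{remark}

\section{Contributions and future work}\label{sec:concl}
The sample complexities and the quasi-optimal schedules belong to \cite{WAWKD}; our contribution is the proof. Its main step is the splitting \eqref{eq:Z}, after which the target table enters the probabilistic estimate only as an initial value. We therefore need no Bellman approximation error, no variance bound in terms of the iterates, and no a priori bound on the iterates, even when rewards are unbounded. The induction for the inner loop rate becomes a telescoping sum, and the multilevel allocation theorem becomes one use of H\"older's inequality.

The shorter argument also gives slightly more. The noise constant is the instance-dependent quantity $\sigma_*$. For $\mu=(1+\gamma)/2$ the minimal cycle length is $4\sqrt d/\xi$, whereas the threshold in \cite{WAWKD} is at least $8d/(\xi(1-\gamma)^2)$. Finally, we cover the growth rate $\gamma^{-2n/3}$ of the informal theorem as well as the rate $((1+\gamma)/2)^{-2n/3}$ of its detailed form.

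Proposition~\ref{prop:outer} holds for every sequence of samples. To treat a single Markovian trajectory, or to obtain high-probability bounds, it would therefore suffice to estimate the linear recursion \eqref{eq:Z} in those settings. We leave this for future work.

\appendix

\section{Averaged noise: proofs of Section~\ref{sec:analysis}}\label{app:inner}
\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Write $Z^{(k)}=Z_n^{(k)}$ and $K=K_n$. Given $\mathcal F_{n,k}$ and $x_{n,k}=x$, the noise is centered, so the updated entry has second moment at most $(1-\alpha_k)^2Z^{(k)}(x)^2+\alpha_k^2\sigma_*^2$. The other entries do not change. Since $(1-\alpha_k)^2\le1-\alpha_k$, averaging over $x$ gives
\begin{align*}
\E\big[\|Z^{(k+1)}\|_2^2\,\big|\,\mathcal F_{n,k}\big]
&\le\|Z^{(k)}\|_2^2-\alpha_k\sum_x\pi_{n,k}(x)Z^{(k)}(x)^2+\alpha_k^2\sigma_*^2\\
&\le(1-\xi\alpha_k)\|Z^{(k)}\|_2^2+\alpha_k^2\sigma_*^2.
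\end{align*}
Put $\varphi_k:=\E[\|Z^{(k)}\|_2^2\mid\mathcal F_{n,0}]$. For $t=k+\tau$ we have $t^2(1-\xi\alpha_k)=t^2-2t\le(t-1)^2$, and so
\[
(k+\tau)^2\varphi_{k+1}\le(k+\tau-1)^2\varphi_k+\tau^2\sigma_*^2.
\]
Summing over $0\le k<K$ and using $\tau\ge1$, we find
\[
K^2\varphi_K\le(K+\tau-1)^2\varphi_K\le\tau^2\varphi_0+K\tau^2\sigma_*^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
By \eqref{eq:cycle}, every $e_n$ is finite. Since $K_n\to\infty$, we have $e_{n+1}\le\frac{1+\gamma}2e_n+\tau\sigma_*K_n^{-1/2}$ for all large $n$. Summing gives $\E[\sum_nE_n]<\infty$, so $E_n\to0$ almost surely.
\end{proof}

\section{TUF design: proof of Theorem~\ref{thm:design}}\label{app:design}
\begin{proof}[Proof of (a)]
The choice of $N$ means that $\mu^Ne_0\le\varepsilon/2<\mu^{N-1}e_0$. Substituting \eqref{eq:schedule} shows that the second term of $U$ equals $\varepsilon/2$. Hence $U(K(\varepsilon))\le\varepsilon$. Moreover, since $\mu^2<q\le1$,
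\[
\min_jK_j(\varepsilon)\ge\frac{4c^2}{\varepsilon^2}\,q^{N-1}\ge\frac{c^2}{e_0^2}\Big(\frac q{\mu^2}\Big)^{N-1}\longrightarrow\infty\qquad\text{as }\varepsilon\to0.
\]
For small $\varepsilon$ all TUFs therefore exceed $K_{\min}$, and \eqref{eq:U} applies.
\end{proof}

\begin{proof}[Proof of (b)]
Let $L=(L_0,\dots,L_{M-1})$ be a schedule with $U(L)\le\varepsilon<e_0$. Each of the two terms of $U(L)$ is at most $\varepsilon$, so
\[
M\ge N(2\varepsilon)\qquad\text{and}\qquad\sum_{j<M}\frac{\mu^{M-1-j}}{\sqrt{L_j}}\le\frac\varepsilon c.
\]
If $L$ is constant, this gives $\cost(L)\ge c^2\varepsilon^{-2}G_M(\mu)^2M\ge C_1(2\varepsilon)$. For general $L$, H\"older's inequality gives
\[
G_M(\mu^{2/3})=\sum_{j<M}\Big(\frac{\mu^{M-1-j}}{\sqrt{L_j}}\Big)^{2/3}L_j^{1/3}\le\Big(\frac\varepsilon c\Big)^{2/3}\cost(L)^{1/3},
\]
and so $\cost(L)\ge c^2\varepsilon^{-2}G_M(\mu^{2/3})^3\ge C_{\mu^{2/3}}(2\varepsilon)$.

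Finally, $N(2\varepsilon)\to\infty$ and $N(\varepsilon)/N(2\varepsilon)\to1$ as $\varepsilon\to0$. Thus $G_{N(\varepsilon)}(z)/G_{N(2\varepsilon)}(z)\to1$ for every $z\in(0,1]$, and \eqref{eq:cost} yields $C_q(\varepsilon)/C_q(2\varepsilon)\to4$.
\end{proof}

\end{document}
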